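\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,babel,amsmath,amsthm,amssymb,stmaryrd}
\usepackage[linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\var}{{\rm var}}
\newcommand{\sd}{{\rm sd}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Entropy bounds and optimal flows for\\ Monte Carlo sampling with integrator snippets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

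\begin{abstract}
Suppose that the normalising constant of a density $\pi$ is estimated by moving weighted particles away from a tractable density $\pi_0$, and let $H$ be the entropy lost between the two. We study algorithms which alternate arbitrary unbiased resampling with moves, fixed in advance, that draw a velocity and apply $T+1$ volume preserving maps. They include integrator snippet sequential Monte Carlo (SMC) with a fixed velocity distribution and, with $T=0$, annealed importance sampling and SMC with the usual Metropolis, Langevin and Hamiltonian updates. For every target of finite entropy, every interpolating sequence and every choice of maps we prove that
\[
H\le P\log(T+1)+(\varsigma+0.81)\sqrt{\cC\cV}.
\]
Here $P$ is the number of iterations, $\cC$ the expected number of draws, $\cV$ the relative variance, and $\varsigma^2$ bounds the variance of the log-density of a draw.

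For $T=0$ and $\chi^2(\pi\|\pi_0)<\infty$ the bound is asymptotically attained by stratified estimators using idealised maps. The optimal value of $\cC\cV$ is $(1.544\ldots+o(1))\KL(\pi\|\pi_0)^2$ for moves preserving an atomless $\pi_0$. It is $(2+o(1))H^2/d$ for normal $\pi_0$ and normal velocities in $\R^d$, provided $H$ dominates $d^{3/4}$ and the standard deviation of $\log\pi$. The exact flow of Hamilton's equations reaches this value for isotropic normal targets. It reaches it up to a constant when tempering any smooth convex potential with heat capacity of order $d$. We also prove two lower bounds in probability, one of which covers arbitrary estimators under a robustness assumption.
\end{abstract}

\tableofcontents

\section{Overview and motivation: the cost of a normalising constant}

Let $\pi=\gamma/Z$ be a probability density with respect to a measure $\upsilon$ on $\X$, where $\gamma$ can be evaluated and $Z$ is unknown. Annealed importance sampling \cite{neal-ais} and SMC samplers \cite{ddj} start from a density $\pi_0$ which can be sampled, and carry weighted particles along a sequence $\pi_0,\ldots,\pi_P=\pi$. The sequence, the moves and the resampling scheme are left to the user. The integrator snippets of Andrieu, Camara Escudero and Zhang \cite{acz} widen the choice further.

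\begin{example}[Integrator snippet SMC]\label{ex:snippet}
Let $\X=\R^d$, let $\varpi$ be the standard normal density and put $\mu_n=\pi_n\otimes\varpi$. At iteration $n$ each of $N$ particles receives a new velocity. A pair $z=(x,v)$ then produces the states $\psi_n^k(z)$, $k\in\ii{0,T}$, with weights $\mu_n\circ\psi_n^k(z)/\mu_{n-1}(z)$, and resampling keeps $N$ of the $N(T+1)$ states. The map $\psi_n$ is typically a leapfrog step, but any volume preserving bijection is valid.
\end{example}

With so much freedom one would like to know what is possible. Three questions raised in \cite{acz} are which flow is optimal, whether integration along a flow can give dimension free estimators, and how $N$ should be traded against $T$. The first two are asked there for general expectations. We study all three for the normalising constant, which is the main quantity estimated in that paper.

Write $S$ for entropy with respect to $\upsilon$ and let
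\[
H:=S(\pi_0)-S(\pi).
\]
In a regular $d$-dimensional model $H$ is of order $d$, and for $\upsilon=\pi_0$ it equals $\KL(\pi\|\pi_0)$. Let $\cC$ be the expected number of initial points and velocities drawn, and let $\cV=\var(\hat Z/Z)$. Our main result, Theorem~\ref{thm:main}, is the inequality
\begin{equation}\label{eq:main}
H\le P\log(T+1)+(\varsigma+c_*)\sqrt{\cC\cV},\qquad c_*:=\max_{s>0}\frac{\log(1+s^2)}{s}=0.8047\ldots
\end{equation}
where $\varsigma^2$ bounds the \emph{varentropy} of each draw, that is the variance of its log-density. The maps must preserve volume and be fixed in advance, and velocities must be drawn independently. The maps may otherwise be designed with full knowledge of $\pi$. Neither the interpolating sequence nor the resampling scheme appears in \eqref{eq:main}, and the number of particles is finite. The consequences are as follows.

\begin{enumerate}
\item \emph{Metropolis updates cost $\KL^2$.} With proposals reversible for $\pi_0$, every annealed importance sampler or standard SMC sampler has $\cC\cV\ge\KL(\pi\|\pi_0)^2/3.3$. For moves which preserve an atomless $\pi_0$, the optimal value is asymptotic to $\KL^2/c_*^2$ for all targets with finite $\chi^2$ divergence (Theorem~\ref{thm:optimal}). This is a counterpart for annealing of the $e^{\KL}$ law for importance sampling \cite{cd}.
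\item \emph{Normal velocities save a factor of order $d$, and no more.} For normal $\pi_0$ and $T=0$, the optimal value is $(2+o(1))H^2/d$ under the conditions of Theorem~\ref{thm:optimal}. Snippets do not improve on this while $P\log(T+1)=o(H)$. In that regime no volume preserving flow, ergodic or not, gives a dimension free estimator when $H$ is of order $d$.
\item \emph{Hamilton's flow is close to optimal.} Its exact solution attains the constant $2$ for isotropic normal targets. When tempering a smooth convex potential it gives $\cC\cV\le(5+o(1))H^2/(\alpha d)$, where $\alpha$ is the mean heat capacity per coordinate (Theorem~\ref{thm:hamilton}). Ergodicity of the flow is not needed.
\item \emph{$N$ and $T$ are not interchangeable.} With normal $\pi_0$, normal velocities and $\cV\le1$, an iteration removes on average at most $\log(T+1)+O(\sqrt{d\log N}+\log N)$ units of entropy. If $H\asymp d$ and $N,T$ are polynomial in $d$, then $P\gtrsim\sqrt{d/\log d}$ for every interpolating sequence.
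\end{enumerate}

Section~\ref{sec:entropy} defines the class of algorithms and proves \eqref{eq:main}. It also gives conditions under which a smaller budget makes $\hat Z/Z$ vanish in probability, and ends with a discussion of earlier work. Section~\ref{sec:flows} contains the matching upper bounds. Section~\ref{sec:any} treats estimators with no particle structure, and Section~\ref{sec:discussion} lists what remains open. Notation and the longer proofs are in the appendices.

\section{An entropy inequality}\label{sec:entropy}

Throughout, $\X$ is a standard Borel space, $\upsilon$ is $\sigma$-finite and $\pi_0>0$. We assume $\log\pi_0\in L^2(\pi_0)$ and $\log\pi\in L^1(\pi)$, and put
\[
\zeta_0:=\log\pi_0+S(\pi_0),\qquad \imath:=\log\pi+S(\pi_0),
\]
so that $\pi_0(\zeta_0)=0$ and $\pi(\imath)=H$.

\subsection{A general particle algorithm}

\begin{defn}[Move]\label{def:move}
A move consists of a Markov kernel $\varpi(x,\dd v)$ from $\X$ to a space $\mathsf V$ and the following objects on $\mathsf Z=\X\times\mathsf V$:
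\begin{enumerate}
\item a real function $\zeta$ with $\varpi(x,\zeta)=0$ for every $x$;
\item bijections $\psi_0,\ldots,\psi_T$ which preserve the measure $\lambda(\dd z):=e^{-\zeta(z)}\upsilon(\dd x)\varpi(x,\dd v)$;
\item functions $\omega_0,\ldots,\omega_T\ge0$ with sum one.
\end{enumerate}
Its varentropy is $\sup_x\varpi(x,\zeta^2)$.
\end{defn}

One should think of $\zeta$ as the centred log-density of the velocity and of $\lambda$ as volume. The map $\psi_0$ need not be the identity, so $T=0$ describes a move with a single map.

\begin{example}\label{ex:moves}
The following updates are moves.
\begin{enumerate}
\item \emph{Normal velocities.} Let $\upsilon$ be Lebesgue measure on $\R^d$, $\varpi$ standard normal and $\zeta=(d-|v|^2)/2$. Then $\lambda$ is a multiple of Lebesgue measure and the varentropy is $d/2$. This covers Example~\ref{ex:snippet}, with $\omega_k=1/(T+1)$. It covers partial refreshment if the persistent momentum is included in $x$.
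\item \emph{Reversible kernels.} If $Q$ is $\upsilon$-reversible, take $\varpi=Q$, $\zeta=0$ and $\psi_0(x,v)=(v,x)$. The varentropy is zero.
\item \emph{Metropolis correction.} Let $\sigma$ be an involution preserving $\lambda$. For a density $\pi_n$ put $\Delta=\log(\pi_ne^\zeta)-\log(\pi_ne^\zeta)\circ\sigma$. Append a unit exponential variable $u$ to the velocity and replace $\zeta$ by $\zeta+1-u$. As in \cite{creutz}, set
\[
\psi_0(z,u)=\begin{cases}(\sigma(z),u-\Delta(z))&\text{if $\Delta(z)$ is finite and $u>\Delta(z)$,}\\ (z,u)&\text{otherwise.}\end{cases}
\]
This is an involution. It preserves $\lambda\otimes\dd u$ and conserves $\pi_ne^{\zeta-u}$, and it accepts with probability $1\wedge e^{-\Delta}$. A Metropolis update is therefore a move with $T=0$. Its varentropy is $1$ for a $\upsilon$-reversible proposal and $d/2+1$ for a Langevin or Hamiltonian proposal.
\item \emph{Gibbs updates.} On $\{1,\ldots,q\}^d$ with counting measure and $\pi_n>0$, let $v=(i,c)$ with $i$ uniform and $c\sim\pi_n(\cdot\mid x_{-i})$. Let $\zeta=\log\pi_n(c\mid x_{-i})+S(\pi_n(\cdot\mid x_{-i}))$ and let $\psi_0$ exchange $x_i$ and $c$. By \eqref{eq:tail} the varentropy is at most $(\log q+\sqrt2)^2$.
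\end{enumerate}
\end{example}

Fix $P$ moves, indexed by $n\in\ii{1,P}$, each with at most $T+1$ maps, and consider Alg.~\ref{alg:general}.

\begin{algorithm}[h]
Draw $N_0$ independent points $x\sim\pi_0$, with weights $W=1/(N_0\pi_0(x))$\;
\For{$n\in\ii{1,P}$}{
\emph{Selection}: replace the particles by $N_n\ge1$ copies of them with non-negative weights. Given the past, the copies of each particle must have expected total weight equal to its weight\;
\emph{Mutation}: for each copy $(x,W)$ draw $v\sim\varpi_n(x,\cdot)$ independently and put $z=(x,v)$. For each $k$ create a child at the position of $z'=\psi_{n,k}(z)$, with weight $W\omega_{n,k}(z')\exp\{\zeta_n(z')-\zeta_n(z)\}$\;
}
Return $\hat Z=\sum W\gamma(x)$, summed over the final particles\;
\caption{General snippet particle algorithm}\label{alg:general}
\end{algorithm}

The selection rule and $N_n$, $n\ge1$, may depend on the whole past. A particle whose descendants almost surely contribute nothing to $\hat Z$ may also be deleted, which allows hard constraints. We set
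\[
\cC:=N_0+\sum_{n=1}^P\E N_n<\infty,\qquad\cV:=\var(\hat Z/Z).
\]

The interpolating densities do not appear explicitly because the weights $W$ represent $\upsilon$. For unnormalised intermediate densities $\gamma_n$, the usual SMC weights are $W\gamma_n(x)$, and resampling according to them is one admissible selection rule. In this way one recovers Example~\ref{ex:snippet} and SMC samplers built on Example~\ref{ex:moves}, with their usual estimators of $Z$. Leaving the particles unchanged at each selection gives annealed importance sampling.

\begin{thm}\label{thm:main}
Suppose that $\pi_0(\zeta_0^2)$ and the varentropies of the moves are at most $\varsigma^2$. Then $\hat Z$ is unbiased, and:
\begin{enumerate}
\item $H\le P\log(T+1)+(\varsigma+c_*)\sqrt{\cC\cV}$.
\item Suppose further that $\pi_0(e^{t\zeta_0})$ and $\varpi_n(x,e^{t\zeta_n})$ are at most $e^{t^2\varsigma^2/2}$ for all $n$, $x$ and $t\ge0$. Then
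\[
H\le P\log(T+1)+2(P+1)\big(\varsigma\sqrt L+L\big),\qquad L:=\log\Big(1+\frac{\sqrt{\cC\cV}}{P+1}\Big).
\]
\end{enumerate}
\end{thm}

Taking $\upsilon=\pi_0$, $T=0$ and $\varsigma=1$ gives $\cC\cV\ge\KL^2/3.3$. A normal draw satisfies the extra hypothesis with $\varsigma^2=d/2$, because $\frac d2(t-\log(1+t))\le dt^2/4$. With $N$ particles per iteration and $\cV\le1$ one has $L\le\log(1+\sqrt N)$, which gives the fourth consequence listed in the overview.

\subsection{Justification}

The proof follows a single trajectory backwards from the target. Its entropy must grow from $S(\pi)$ to about $S(\pi_0)$. Choosing a map supplies at most $\log(T+1)$ per iteration. The remainder can only come from velocities whose law differs from $\varpi_n$, and the forward algorithm pays for that difference in variance.

Define the \emph{backward chain} by $X_P\sim\pi$ and, for $n=P,\ldots,1$,
\[
V_n'\sim\varpi_n(X_n,\cdot),\quad\xi_n'=(X_n,V_n'),\quad k_n\sim\omega_{n,\cdot}(\xi_n'),\quad\xi_n=(X_{n-1},V_n)=\psi_{n,k_n}^{-1}(\xi_n').
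\]
Let $\rho_n$ be the density of $X_n$, so that $\rho_P=\pi$. The density of $\xi_n$ with respect to $\lambda_n$ is a mixture of pushforwards, as in \cite{acz}:
\begin{equation}\label{eq:backward}
p_n:=\sum_k(\omega_{n,k}\rho_ne^{\zeta_n})\circ\psi_{n,k},\qquad\rho_{n-1}(x)=\varpi_n(x,p_ne^{-\zeta_n}).
\end{equation}
Put $r_n:=p_ne^{-\zeta_n}/\rho_{n-1}$, with $r_n=1$ where $\rho_{n-1}\in\{0,\infty\}$. This is the density of $V_n$ given $X_{n-1}=x$ with respect to $\varpi_n(x,\cdot)$. Let
\[
s_n(x)^2:=\varpi_n\big(x,(r_n-1)^2\big),\qquad\ell_n:=\E\,s_n(X_{n-1}).
\]
For the initial draw put $r_0=\rho_0/\pi_0$ and $\ell_0=s_0=\sd_{\pi_0}(r_0)$.

The \emph{mass} of a particle which has undergone $n$ mutations is $a=W\rho_n(x)$. By \eqref{eq:backward}, a draw replaces a particle of mass $a$ by children of total mass $ar_n(z)$. The same holds for $n=0$ if each initial draw is given a parent of mass $1/N_0$. The particles which may be deleted are those of zero mass, and they play no part below.

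\begin{lem}\label{lem:lineage}
After mutation $n$, and also after the next selection, the expected mass-weighted empirical measure of the lineages is the law of the backward chain between times $0$ and $n$. The total mass is a martingale which starts at $1$ and ends at $\hat Z/Z$.
\end{lem}

\begin{proof}
Under the change of variable $z'=\psi_{n,k}(z)$, invariance of $\lambda_n$ gives
\[
\upsilon(\dd x)\varpi_n(x,\dd v)\,\omega_{n,k}(z')e^{\zeta_n(z')-\zeta_n(z)}=\upsilon(\dd x')\varpi_n(x',\dd v')\,\omega_{n,k}(z').
\]
Selection does not change expected weights. By induction, the expected $W$-weighted measure of lineages is that of the backward chain started from $\upsilon$ at time $n$. Multiplying by $\rho_n$ gives the first claim. The second follows from $\varpi_n(x,r_n)=1$ and $\rho_P=\gamma/Z$.
\end{proof}

\begin{lem}\label{lem:variance}
We have $\sum_{n=0}^P\ell_n\le\sqrt{\cC\cV}$.
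\end{lem}

\begin{proof}
Assume $\cV<\infty$. Let $\sum_i$ run over the draws of iteration $n$. They are conditionally independent, so the corresponding martingale increment has variance $\cV_n=\E\sum_ia_i^2s_n(x_i)^2$. Orthogonality of increments gives $\sum_n\cV_n\le\cV$. By Lemma~\ref{lem:lineage} and the Cauchy--Schwarz inequality,
\[
\ell_n=\E\sum_ia_is_n(x_i)\le\sqrt{\E N_n}\sqrt{\cV_n}.
\]
Sum over $n$ and apply the Cauchy--Schwarz inequality again.
\end{proof}

\begin{lem}\label{lem:entropy}
Let $g_n(x):=\varpi_n\big(x,r_n(\zeta_n+\log r_n)\big)$ and $g_0:=\pi_0\big(r_0(\zeta_0+\log r_0)\big)$. If all the $\ell_n$ are finite then
\[
H\le P\log(T+1)+g_0+\sum_{n=1}^P\E\,g_n(X_{n-1}).
\]
\end{lem}

\begin{proof}
Suppose that $\log\rho_n(X_n)$ is integrable, which is true for $n=P$. Let $\theta_n$ be the conditional probability of the realised index $k_n$ given $\xi_n$. We can write $\log p_n(\xi_n)$ in two ways:
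\begin{equation}\label{eq:twoways}
\log\rho_{n-1}(X_{n-1})+(\zeta_n+\log r_n)(\xi_n)=\log\rho_n(X_n)+\zeta_n(\xi_n')+\log\omega_{n,k_n}(\xi_n')-\log\theta_n.
\end{equation}
The variables $-\log\omega_{n,k_n}(\xi_n')$ and $-\log\theta_n$ are non-negative. Their means are conditional entropies of $k_n$, hence at most $\log(T+1)$. The variable $\zeta_n(\xi_n')$ has mean zero. By Jensen's inequality
\begin{equation}\label{eq:jensen}
\varpi_n(x,r_n\log r_n)\le\log\big(1+s_n(x)^2\big)\le c_*s_n(x).
\end{equation}
Thus $\E|\log r_n(\xi_n)|\le c_*\ell_n+2/e$, and also $\E|\zeta_n(\xi_n)|\le\varsigma(1+\ell_n)$. It follows that $\log\rho_{n-1}(X_{n-1})$ is integrable. Taking expectations in \eqref{eq:twoways},
\[
S(\rho_{n-1})-S(\rho_n)\le\log(T+1)+\E\,g_n(X_{n-1}).
\]
Sum over $n$ and add the identity $S(\pi_0)-S(\rho_0)=g_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Unbiasedness is part of Lemma~\ref{lem:lineage}. We may assume $\cV<\infty$. Since $\zeta_n$ is centred, $\varpi_n(x,r_n\zeta_n)\le\varsigma s_n(x)$. With \eqref{eq:jensen} this gives $g_n\le(\varsigma+c_*)s_n$, including for $n=0$. Lemmas~\ref{lem:variance} and \ref{lem:entropy} yield the first statement.

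For the second, the variational formula for relative entropy gives, for every $t>0$,
\[
t\,\varpi_n(x,r_n\zeta_n)\le t^2\varsigma^2/2+\varpi_n(x,r_n\log r_n).
\]
Optimise over $t$ and use $\log(1+s^2)\le2\log(1+s)$ to obtain
\begin{equation}\label{eq:concave}
g_n\le2\varsigma\sqrt{\log(1+s_n)}+2\log(1+s_n).
\end{equation}
The right hand side is increasing and concave in $s_n$. Apply Jensen's inequality jointly in $n$ and $X_{n-1}$, and then the same two lemmas.
\end{proof}

\subsection{Failure in probability}

A large variance may be caused by events too rare to be observed \cite{cd}. The next result, proved in Appendix~\ref{app:collapse}, shows that the obstruction is not of this kind.

\begin{thm}\label{thm:collapse}
Under the assumptions of the first part of Theorem~\ref{thm:main}, for every $h>0$,
\[
\E\Big(\frac{\hat Z}{Z}\wedge1\Big)\le\pi(\imath<h)+\frac{P\log(T+1)}{h}+6\Big(\frac{(\varsigma+2)^2\,\cC}{h^2}\Big)^{1/3}.
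\]
\end{thm}

Consider a sequence of problems in which $H\to\infty$, $\imath/H\to1$ in $\pi$-probability and $P\log(T+1)=o(H)$. If $\cC=o\big(H^2/(\varsigma+2)^2\big)$, then taking $h=H/2$ shows that $\hat Z/Z\to0$ in probability.

\subsection{Direct extensions and limits}\label{subsec:ext}

\paragraph{Stratification.} Split $\X$ into finitely many sets $A_j$, estimate each $\int_{A_j}\gamma\,\dd\upsilon$ by an independent run with $T=0$, and add the results. Then $\sqrt{\cC\cV}\ge\sum_j\pi(A_j)\sqrt{\cC_j\cV_j}$ by the Cauchy--Schwarz inequality, where $\cC_j$ and $\cV_j$ refer to run $j$. Since $\sum_j\pi(A_j)S(\pi(\cdot\mid A_j))\le S(\pi)$, inequality \eqref{eq:main} holds for the sum.

\paragraph{Random walk proposals.} Let $\pi_0$ be normal on $\R^d$ and use Metropolis updates with symmetric proposals. The initial draw has varentropy $d/2$ and the moves have varentropy $1$. Using \eqref{eq:concave} for $n=0$ only, we find
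\[
H\le\sqrt{2dL_0}+2L_0+(1+c_*)\sqrt{\cC\cV},\qquad L_0=\log\big(1+\sqrt{\cC\cV}\big).
\]
Hence $\cC\cV\gtrsim d^2$ whenever $H\asymp d$.

\paragraph{Waste-free SMC.} Let $\upsilon=\pi_0$ and consider proposals given by an involution preserving $\pi_0\otimes\varpi$, with $\varpi$ independent of $x$. Examples are Crank--Nicolson proposals for a normal prior and spin flips for a uniform prior. A chain of $T\ge1$ Metropolis updates whose states are all kept \cite{dc} is one move of varentropy $T$, in which $\psi_k$ performs the first $k$ updates. Each draw now costs $T$ updates, and \eqref{eq:main} gives $T\cC\cV\ge(H-P\log(T+1))_+^2/3.3$.

\paragraph{The snippet term is needed.} Let $\X=(\mathbb Z/(T+1)\mathbb Z)^P$, with $\pi_0$ uniform and $\pi$ a point mass. Let $\psi_{n,k}$ add $k$ to coordinate $n$, take equal $\omega_{n,k}$, and keep the only child which can contribute. Then $\cV=0$ and $H=P\log(T+1)$. Summing over a snippet can therefore do what no standard Metropolis SMC sampler with symmetric proposals can.

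\paragraph{Volume preservation is needed.} Suppose that the maps of move $n$ multiply volumes by a constant $e^{-j_n}$, and include this factor in the weights. The proof of Theorem~\ref{thm:main} then applies with $H-\sum_nj_n$ in place of $H$. After rescaling velocities, this covers the version of Example~\ref{ex:snippet} in which $\mu_n=\pi_n\otimes\varpi_n$ has a varying normal $\varpi_n$. There the relevant quantity is $S(\mu_0)-S(\mu_P)$, which can be made to vanish.

\subsection{Links to the literature}

The orders of magnitude above are familiar as the cost of particular algorithms. Skilling's analysis of nested sampling gives $H^2$ \cite{skilling}, and annealing with well mixing kernels gives $d$ \cite{gm,neal-ais,bcj}. The constant $c_*$ arises when optimising the levels of a splitting scheme \cite{ak}. Le Fay, Chopin and Vihola \cite{lcv} prove finite sample upper bounds for SMC, together with a lower bound for waste-free SMC with a given sequence and unfavourable kernels. Theorem~\ref{thm:main} holds for the most favourable sequence and kernels in its class, on each target. We are not aware of an earlier bound of this form for particle algorithms.

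Oracle lower bounds are known for exact sampling from a Gibbs family \cite{kolmogorov,guo} and for first order access to a log-concave density \cite{gll}. They cover all algorithms in their model, but rest on specially constructed targets. They neither imply nor follow from our results.

The closest result in spirit is that of Caracciolo, Pelissetto and Sokal \cite{cps}. They bound the autocorrelation time of the energy in any Metropolis chain from below by a multiple of a specific heat. Pozza and Zanella \cite{pz} limit the gain from multiple proposals. Both works concern a single Markov chain with a fixed target.

Two ingredients of our proof have precedents. Lemma~\ref{lem:variance} is a finite horizon form of the variance bound of Webber, Aristoff and Simpson \cite{was} for weighted ensemble. Inequalities relating an entropy change to varentropy appear in finite size versions of Landauer's principle \cite{rw,bnw}, and the case of \eqref{eq:main} with one particle and $T=0$ is of that type. We apply such an inequality conditionally on the position along the backward chain. This makes the entropies telescope and removes all dependence on the interpolating sequence and on interactions between particles.

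\section{Optimal flows}\label{sec:flows}

In this section $T=0$. For a given class of moves, let $\cW$ be the infimum of $\sqrt{\cC\cV}$ over all runs of Alg.~\ref{alg:general} and all stratified sums of runs.

\subsection{An introductory example}

A \emph{ladder} is a sequence of densities $\pi_0,\ldots,\pi_{P+1}=\pi$ with moves having the following properties. Where $\pi_n(x)>0$, move $n$ conserves $W\pi_n(x)$ and returns a position of law $\pi_n$. Where $\pi_n(x)=0$, the particle cannot contribute to $\hat Z$. The \emph{length} of the ladder is $\sum_{n=0}^P\chi_n$, where $\chi_n^2=\chi^2(\pi_{n+1}\|\pi_n)$ is assumed finite.

Resample multinomially according to $W\pi_n(x)$ before move $n$. Then $\hat Z/Z$ is distributed as a product of independent averages, and
\begin{equation}\label{eq:ladder}
\cV=\prod_{n=0}^P\big(1+\chi_n^2/N_n\big)-1.
\end{equation}
With $N_n=1\vee\lceil N\chi_n\rceil$ and $N\to\infty$, $\sqrt{\cC\cV}$ converges to the length.

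\begin{example}[Normal ladder]\label{ex:normal}
Let $\pi_0=\mathcal N(0,{\rm Id})$ and $\pi=\mathcal N(0,\sigma^2{\rm Id})$. Take $\pi_n=\mathcal N(0,\sigma_n^2{\rm Id})$ with $\sigma_n=e^{n\eta}$ and $\eta=(\log\sigma)/(P+1)$. A quarter period of Hamilton's flow for $\pi_n$ is the map $(x,v)\mapsto(\sigma_nv,-x/\sigma_n)$, and these moves form a ladder. Since
\[
\chi_n^2=\big(1-(e^{2\eta}-1)^2\big)^{-d/2}-1\sim2d\eta^2,
\]
its length tends to $\sqrt{2d}\,|\log\sigma|$ as $P\to\infty$. For $\sigma<1$ this equals $H/\sqrt{d/2}$, while the lower bound is $H/(\sqrt{d/2}+c_*)$.
\end{example}

\subsection{The optimal cost for a general target}

Example~\ref{ex:normal} is not special. Once the maps are optimised, the leading order of the cost depends on the target only through its entropy.

\begin{thm}\label{thm:optimal}
Assume $\chi^2(\pi\|\pi_0)<\infty$. Let $D=\pi(|\imath|)$ and $D'=D+3+\log(2D+3)$.
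\begin{enumerate}
\item Let $\upsilon=\pi_0$ be atomless, so that $H=\KL(\pi\|\pi_0)$, and allow all moves with $\zeta=0$. Then
\[
H/c_*\le\cW\le D'/c_*+4,\qquad D\le H+2/e.
\]
In particular $\cW^2\sim H^2/c_*^2$ as $H\to\infty$, uniformly over such pairs $(\pi_0,\pi)$.
\item Let $\upsilon$ be Lebesgue measure on $\R^d$, let $\pi_0$ and the velocities be standard normal, and allow all volume preserving maps. Then, for a universal constant $A$,
\[
\frac{H}{\sqrt{d/2}+c_*}\le\cW\le\frac{D'}{\sqrt{d/2}}+Ad^{1/4}.
\]
In particular $\cW^2\sim2H^2/d$ as $d\to\infty$ whenever $H>0$ and $d^{3/4}+\sd_\pi(\log\pi)=o(H)$.
\end{enumerate}
\end{thm}

For log-concave $\pi$ one has $\sd_\pi(\log\pi)\le\sqrt d$ \cite{fmw}, so the last condition reduces to $H/d^{3/4}\to\infty$. The proof, in Appendix~\ref{app:flows}, uses moves built from the level sets of $\pi$. It identifies the value of the optimisation problem, but these moves are not implementable in general.

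\subsection{Hamilton's flow without ergodicity}

It is observed in \cite{acz} that the failure of Boltzmann's ergodic hypothesis limits what a Hamiltonian trajectory can integrate. For convex potentials with heat capacity of order $d$, this failure costs at most a constant factor.

\begin{thm}\label{thm:hamilton}
Let $U\in C^\infty(\R^d)$ be convex with $e^{-U}$ integrable. Let $\pi\propto e^{-U}$ and $\pi_0\propto e^{-\beta U}$ with $\beta\in(0,1)$, and put $\alpha=H/(d\log(1/\beta))$. Use standard normal velocities. For every $\varepsilon>0$ there is a single particle algorithm, whose maps are exact Hamiltonian flows for multiples of $U$, such that
\[
\cC\cV\le(5+\varepsilon)\frac{H^2}{\alpha d}.
\]
Every algorithm with these velocities, volume preserving maps and $T=0$ has $\cC\cV\ge H^2/(\sqrt d+c_*)^2$.
\end{thm}

The number $\alpha\in(0,1]$ is the heat capacity per coordinate, averaged over log-temperature. It is $1/2$ for every quadratic $U$, whatever its condition number. The proof is in Appendix~\ref{app:flows}. It uses a spectral gap for long trajectories which comes from Bochner's identity. That idea is due to the hypocoercivity literature \cite{clw,el}, and \cite{msww} studies the corresponding question in relative entropy.

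\section{Beyond particle algorithms}\label{sec:any}

Parallel tempering, bridge sampling and adaptive nested sampling are not instances of Alg.~\ref{alg:general}. No lower bound can hold for all estimators on a single problem, since one of them simply outputs $Z$. We therefore ask the estimator to remain accurate when the sampling mechanisms are perturbed without changing any acceptance ratio.

Consider $J$ \emph{proposals} $(\varpi_b,\zeta_b,\sigma_b)$, $b\in\ii{1,J}$. Here $\varpi_b$, $\zeta_b$ and $\lambda_b$ are as in Definition~\ref{def:move}, and $\sigma_b$ preserves $\lambda_b$ and satisfies $\sigma_b^{T+1}={\rm Id}$. For $T=1$ these are involutive Metropolis--Hastings proposals. For a snippet placed at random around the current state, add a uniform index $k\in\ii{0,T}$ to the velocity, and let $\sigma_b$ send $(z,k)$ to $(\psi(z),k+1)$ if $k<T$ and to $(\psi^{-T}(z),0)$ otherwise. A proposal is \emph{lazy} if there is a velocity $*$ with $\varpi_b(x,\{*\})\ge1/2$ and $\sigma_b(x,*)=(x,*)$ for all $x$.

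A family $(\pi_0',\varpi_1',\ldots,\varpi_J')$ is a \emph{compatible model} if each $\pi_0'\otimes\varpi_b'$ has a $\sigma_b$-invariant density with values in $[1/2,2]$ with respect to $\pi_0\otimes\varpi_b$. Its normalising constant is $Z'=\pi_0'(\gamma/\pi_0)$. All compatible models have the same acceptance ratios, so an algorithm justified only by these ratios is consistent in each of them.

An \emph{estimator} is now any randomised procedure which requests draws from $\pi_0'$, or from $\varpi_b'(x,\cdot)$ at pairs $(b,x)$ of its choice, and eventually returns $\hat Z$. It is not told which compatible model is in force.

\begin{thm}\label{thm:any}
Suppose that $J=1$ or that all proposals are lazy, and that $\pi_0(\zeta_0^2)$ and all varentropies are at most $\varsigma^2$. Put $\kappa=\varsigma+\log(2J(T+1))+\sqrt2$. Let $h\ge20\kappa$ satisfy $\pi(\imath\ge h)\ge1/2$, and let $0<\delta\le1/20$. If an estimator has $|\hat Z/Z'-1|\le\delta$ with probability at least $3/4$ in every compatible model, then its expected number of draws in the original model is at least
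\[
\frac{h^2}{500\,\kappa^2\delta^2}.
\]
\end{thm}

Laziness cannot be dropped when $J\ge2$. For the deterministic shifts of Subsection~\ref{subsec:ext}, the only compatible model is the original one.

Treating the reference measure as unknown goes back to \cite{kong}, and tilting it to obtain a two point lower bound is standard \cite{guo,micaletto}. The new step, in Appendix~\ref{app:any}, is the choice of tilt. For any finite family of proposals we construct an energy which is constant on snippets and which fluctuates by at most $\kappa$ when the velocity is redrawn, from every position.

\section{Discussion}\label{sec:discussion}

An algorithm of the type studied here can remove entropy in three ways. It can contract volume with a known Jacobian, it can sum over a snippet and gain at most $\log(T+1)$ per iteration, or it can pay in variance at a price quadratic in the entropy left. For normal velocities Hamilton's flow already comes close to the best rate for the third mechanism, under the conditions of Theorem~\ref{thm:hamilton}. A large improvement therefore needs something other than a better volume preserving flow. Candidates are dissipative dynamics, as in Neal's Hamiltonian importance sampling \cite{neal-his}, velocity distributions which widen as the target narrows, and velocities of larger varentropy.

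Several questions remain. Our cost counts draws, so the lower bounds carry over to running time, but the upper bounds ignore the cost of integrating the flow. We do not know whether implementable maps attain the constant $2$ for general log-concave targets. Theorems~\ref{thm:main} and \ref{thm:collapse} do not cover maps tuned on the current population. Theorem~\ref{thm:any} allows such tuning only within a finite family and under its robustness assumption.

\appendix

\section{Notation and standard facts}

We write $\ii{m,n}=\{m,\ldots,n\}$ and identify a density with its measure. All maps are measurable, with measurable inverse when they are bijections. Functions on $\X$ are also viewed as functions on $\mathsf Z$. We put $\varpi(x,f)=\int f(x,v)\varpi(x,\dd v)$, $S(\rho)=-\int\rho\log\rho\,\dd\upsilon$ and $\chi^2(\rho\|\nu)=\var_\nu(\rho/\nu)$. We use the following facts.

\begin{itemize}
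\item If $Y\ge0$ and $\E Y\le m$ with $m\ge1$, then $\Pp(\log Y>\log m+t)\le e^{-t}$. Hence
\begin{equation}\label{eq:tail}
\|\log_+Y\|_2\le\log m+\sqrt2.
\end{equation}
\item Two Borel subsets of $\R^d$ of equal finite volume are carried onto each other, up to null sets, by a volume preserving bijection of $\R^d$. This follows from the isomorphism theorem for measures \cite[Theorem 17.41]{kechris}.
\item A log-concave density $\nu$ on $\R^d$ has $\var_\nu(\log\nu)\le d$ \cite{fmw} and a finite Poincar\'e constant \cite{bobkov}.
\item Let $\nu\propto e^{-V}$ be a probability density with $V$ smooth, and let $\mathcal A=\Delta-\nabla V\cdot\nabla$. For $g\in C_c^\infty$, Bochner's identity reads
\[
\nu\big((\mathcal Ag)^2\big)=\nu\big(\|\nabla^2g\|_{\rm HS}^2+\nabla g^\top\nabla^2V\nabla g\big).
\]
The functions $\mathcal Ag$ are dense among the centred functions of $L^2(\nu)$, because $\mathcal A$ is essentially self-adjoint on $C_c^\infty$ and its kernel consists of constants \cite[Chapter 3]{bgl}.
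\end{itemize}

\section{Proofs for Section~\ref{sec:entropy}}\label{app:collapse}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Reveal the draws one at a time and let $M$ be the total mass, which is a non-negative martingale. Fix $R\ge1$ and let $\Omega$ be the event that $M$ never exceeds $R$. Then $\Pp(\Omega^\complement)\le1/R$. Call a draw \emph{live} if $M$ has not exceeded $R$ before it. For a draw which replaces mass $a$ by $ar$, put $\tilde r=r\mathbf 1\{ar\le R\}$, and let $\tilde s^2$ be the conditional mean of $(\tilde r-1)^2$ given the past.

\emph{Step 1: truncated variance.} Let $\Psi(m)=m^2$ for $m\le2R$ and $\Psi(m)=4R(m-R)$ otherwise. This function is convex and continuously differentiable, and $\Psi(m)\le4Rm$. Each transition $M\to M'$ has a non-negative remainder $\Psi(M')-\Psi(M)-\Psi'(M)(M'-M)$. The expected sum of these remainders is $\E\Psi(\hat Z/Z)-\Psi(1)\le4R$.

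For a live draw with $ar\le R$, both $M$ and $M'$ are at most $2R$, so the remainder is $a^2(\tilde r-1)^2$. A live draw with $ar>R$ occurs at most once, only on $\Omega^\complement$, and has $a^2(\tilde r-1)^2=a^2\le R^2$. Therefore
\begin{equation}\label{eq:qv}
\E\sum_{\rm live}a^2\tilde s^2\le5R,\qquad\text{and so}\qquad\E\sum_{\rm live}a\tilde s\le\sqrt{5R\,\cC}.
\end{equation}

\emph{Step 2: a pathwise inequality.} Along a lineage, let $Y$ be the sum of $\zeta_n+\log_+r_n$ over its draws so far, including the initial one. For a complete lineage let
\[
B=-\sum_{n=1}^P\big(\zeta_n+\log\omega_{n,k_n}\big)(\xi_n').
\]
Summing \eqref{eq:twoways} and using $\log\rho_0+S(\pi_0)=\zeta_0+\log r_0$, every final particle of positive mass satisfies $\imath(x)\le Y+B$. Under the backward chain the variables $\zeta_n(\xi_n')$ are martingale differences. Lemma~\ref{lem:lineage} therefore gives
\begin{equation}\label{eq:B}
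\E\sum_{\rm final}aB_+\le P\log(T+1)+\varsigma\sqrt P.
\end{equation}

\emph{Step 3: control of $Y$.} For $b>0$ let $\phi(y)=\sqrt{y^2+b^2}$, so that $|\phi'|\le1$ and $\phi''\le1/b$. Let $G$ equal $\sum a\phi(Y)$, summed over the current particles, until $M$ first exceeds $R$, and zero from then on. It starts at $b$, and selection does not increase its mean. A live draw at a particle with $Y=y$ increases $G$ by at most
\[
a\big\{\tilde r\,\phi(y+\zeta+\log_+\tilde r)-\phi(y)\big\}.
\]
In the next two displays expectations are conditional on the past. We have $\E\tilde r\le1$ and $\E\zeta=0$, so
\[
\E\,\tilde r\{\phi(y+\zeta)-\phi(y)\}\le\E\{\phi(y+\zeta)-\phi(y)\}+\varsigma\tilde s\le\frac{\varsigma^2}{2b}+\varsigma\tilde s.
\]
Since $(\log_+t)^2\le t$ and $\log_+t\le|t-1|$,
\[
\E\,\tilde r\log_+\tilde r=\E(\tilde r-1)\log_+\tilde r+\E\log_+\tilde r\le2\tilde s.
\]
The mean increase of $G$ is thus at most $a\{\varsigma^2/(2b)+(\varsigma+2)\tilde s\}$. The expected sum of $a$ over all draws is $P+1\le\cC$. Using \eqref{eq:qv} and $\phi(y)\ge y_+$, and optimising over $b$,
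\begin{equation}\label{eq:Y}
\E\Big(\mathbf 1_\Omega\sum_{\rm final}aY_+\Big)\le\varsigma\sqrt{2\cC}+(\varsigma+2)\sqrt{5R\,\cC}.
\end{equation}

\emph{Step 4: conclusion.} Each final particle of positive mass has $1\le\mathbf 1\{\imath<h\}+(Y_++B_+)/h$. Multiply by $a\mathbf 1_\Omega$, sum over the final particles, and use \eqref{eq:B}, \eqref{eq:Y} and $1+\sqrt2+\sqrt5\le5$. With $\epsilon=(\varsigma+2)\sqrt{\cC}/h$ we obtain
\[
\E(\hat Z/Z\wedge1)\le\frac1R+\pi(\imath<h)+\frac{P\log(T+1)}h+5\epsilon\sqrt R.
\]
The claim is trivial if $\epsilon>1$. Otherwise take $R=\epsilon^{-2/3}$.
\end{proof}

\section{Proofs for Section~\ref{sec:flows}}\label{app:flows}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The lower bounds follow from Theorem~\ref{thm:main} and Subsection~\ref{subsec:ext}.

For the upper bounds write $S_0=S(\pi_0)$, $A_j=\{j\le\imath<j+1\}$ for $j\in\mathbb Z$, and $q_j=\pi(A_j)$. Sets with $q_j=0$ are ignored. The density $\pi$ varies by a factor at most $e$ on $A_j$. Hence
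\begin{equation}\label{eq:piece}
\pi(\cdot\mid A_j)\le e/\upsilon(A_j),\qquad|\log\upsilon(A_j)-S_0|\le m_j:=|j|+1+\log(1/q_j).
\end{equation}
We have $\sum_jq_j|j|\le D+1$. Gibbs' inequality, applied with the distribution proportional to $e^{-|j|/(D+1)}$, gives $\sum_jq_j\log(1/q_j)\le1+\log(2D+3)$. Thus $\sum_jq_jm_j\le D'$.

Suppose that $\pi(\cdot\mid A_j)$ can be reached by a ladder of length $l_j$. Use these ladders for $|j|\le j_0$, and plain importance sampling on the remaining set $F$. In \eqref{eq:ladder}, give each rung a number of particles proportional to its $\chi_n$ times the probability of its stratum. As these numbers grow, $\sqrt{\cC\cV}$ converges to a limit no larger than
\[
\sum_{|j|\le j_0}q_jl_j+\Big(\int_F\pi^2/\pi_0\,\dd\upsilon\Big)^{1/2}.
\]
The last term vanishes as $j_0\to\infty$, so $\cW\le\sum_jq_jl_j$. It remains to construct the ladders.

\emph{First statement.} Here $S_0=0$. For a set $B$, draw $v\sim\pi_0(\cdot\mid B)$, and exchange $x$ and $v$ if $x\in B$. This is a move with $\zeta=0$. Let $s_*<2$ attain the maximum which defines $c_*$. Since $\pi_0$ is atomless, there is a decreasing sequence of sets from $\X$ to $A_j$ with at most $\lceil m_j/\log(1+s_*^2)\rceil$ steps, each dividing the mass by at most $1+s_*^2$. The conditional distributions on these sets, followed by $\pi(\cdot\mid A_j)$, form a ladder. Each $\chi_n$ is at most $s_*$, except the last, which is at most $\sqrt{e-1}$ by \eqref{eq:piece}. Hence $l_j\le m_j/c_*+4$. Finally $D=H+2\pi(\imath_-)\le H+2/e$, because $-t\log t\le1/e$.

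\emph{Second statement.} Let $B=\{d\le|x|^2\le d+2\}$ and $b=\pi_0(B)$. By Stirling's formula $b\sqrt d$ is bounded below by a positive universal constant. On $B$ the density $\pi_0$ lies between $e^{-S_0-1}$ and $e^{-S_0}$, so $|\log\upsilon(B)-S_0|\le1+\log(1/b)$. Choose $\sigma>0$ with $\upsilon(\sigma B)=\upsilon(A_j)$. By \eqref{eq:piece},
\[
d\,|\log\sigma|\le m_j+1+\log(1/b).
\]
Let $\vartheta$ be a volume preserving bijection carrying $\sigma B$ onto $A_j$. On $\sigma B$ the density of $\mathcal N(0,\sigma^2{\rm Id})$ is at least $b/(e\,\upsilon(A_j))$. The $\chi^2$ divergence of $\pi(\cdot\mid A_j)\circ\vartheta$ from this normal distribution is therefore at most $e^2/b$.

Follow the ladder of Example~\ref{ex:normal} to $\mathcal N(0,\sigma^2{\rm Id})$ and add $\pi(\cdot\mid A_j)\circ\vartheta$ as a last rung. Composing the last move with $\vartheta$ gives the same estimator for the target $\pi(\cdot\mid A_j)$. Up to an arbitrarily small error,
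\[
l_j\le\sqrt{2/d}\,\big(m_j+1+\log(1/b)\big)+e/\sqrt b.
\]
Summing against $q_j$ proves the upper bound. The asymptotic statement follows from $D\le H+\sd_\pi(\log\pi)$.
\end{proof}

\begin{lem}\label{lem:gap}
Let $\nu\propto e^{-V}$ with $V$ smooth and convex, and let $C_\nu$ be its Poincar\'e constant. Let $K$ draw a standard normal velocity, follow Hamilton's flow for an exponential time of mean $\tau$, and return the position. Then $K$ is self-adjoint and non-negative on $L^2(\nu)$. Its norm on centred functions is at most $1-(3+C_\nu/\tau^2)^{-1}$.
\end{lem}

\begin{proof}
The flow exists for all times and preserves $\nu\otimes\varpi$. Let $\mathcal G$ be its skew-adjoint generator on $L^2(\nu\otimes\varpi)$. For functions of position, $\langle f,Kg\rangle=\langle f,(1-\tau\mathcal G)^{-1}g\rangle$. Reversing the velocity changes the sign of $\mathcal G$, so this also equals $\langle f,(1-\tau^2\mathcal G^2)^{-1}g\rangle$. This proves the first claim.

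For $g\in C_c^\infty$ let $\phi=v\cdot\nabla g$. Then $\mathcal G\phi=v^\top\nabla^2g\,v-\nabla V\cdot\nabla g$, which has conditional mean $\mathcal Ag$ given $x$. Bochner's identity, convexity and the Poincar\'e inequality give
\[
\|\mathcal G\phi\|^2=\|\mathcal Ag\|^2+2\nu(\|\nabla^2g\|_{\rm HS}^2)\le3\|\mathcal Ag\|^2,\qquad\|\phi\|^2=\nu(|\nabla g|^2)\le C_\nu\|\mathcal Ag\|^2.
\]
Apply the spectral theorem and the Cauchy--Schwarz inequality, using the identity $y^2=\frac{\tau^2y^2}{1+\tau^2y^2}(\tau^{-2}+y^2)$. This yields
\[
\langle f,\mathcal Ag\rangle^2=\langle f,\mathcal G\phi\rangle^2\le\langle f,(I-K)f\rangle\,(3+C_\nu/\tau^2)\|\mathcal Ag\|^2.
\]
For centred $f$, let $\mathcal Ag$ tend to $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamilton}]
The lower bound is Theorem~\ref{thm:main} with $\varsigma^2=d$, which is admissible because $\pi_0$ is log-concave.

For the upper bound let $\Lambda=\log(1/\beta)$, $\eta=\Lambda/P$, $\beta_n=\beta e^{n\eta}$, $\pi_n\propto e^{-\beta_nU}$ and $w_n=\pi_n/\pi_{n-1}$. Let $c(t)$ be the variance of $tU$ under the density proportional to $e^{-tU}$. This function is positive and continuous, and $H=\int_\beta^1c(t)\,\dd t/t$. With $e_n=\eta\sqrt{c(\beta_n)}$ we therefore have $P\sum_{n=1}^Pe_n^2\to\Lambda H$.

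Fix $\theta>1$ such that $\varrho:=2\theta^2/3<1$. The function $t\mapsto\log\int e^{-tU}$ is smooth and $U$ is bounded below. For large $P$, uniformly in $n$, a Taylor expansion gives
\[
\pi_{n-1}(w_n^2)\le1+\theta e_n^2,\quad\sd_{\pi_{n-1}}(w_n^2)\le2\theta e_n,\quad\sd_{\pi_n}(w_n)\le\theta e_n,\quad\|w_n\|_\infty^{3/2}\le\theta.
\]

Let move $n$ follow Hamilton's flow for $\beta_nU$ during a time $t_n$. With one particle, $\hat Z/Z=\prod_{n=1}^Pw_n(x_{n-1})$. For the moment take the $t_n$ independent and exponential. By Lemma~\ref{lem:gap} their means can be chosen so that the resulting kernels $K_n$ have norm at most $2\theta/3$ on centred functions.

Define $f_0=1$ and $f_n=K_n(w_nf_{n-1})$. By self-adjointness and induction, for bounded $g$,
\[
\pi_n(f_ng)=\E\Big(g(x_n)\prod_{j\le n}w_j(x_{j-1})^2\Big).
\]
Put $m_n=\pi_n(f_n)=\pi_{n-1}(w_n^2f_{n-1})$ and $b_n=\sd_{\pi_n}(f_n)$. Splitting $f_{n-1}$ into its mean and its centred part,
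\[
m_n\le(1+\theta e_n^2)m_{n-1}+2\theta e_nb_{n-1},\qquad b_n\le\varrho\,(e_nm_{n-1}+b_{n-1}).
\]
Suppose that $m_j\le\theta$ for all $j<n$. Then $b_i\le\theta\sum_{j\le i}\varrho^{i-j+1}e_j$ for $i\le n$. Using $2e_ie_j\le e_i^2+e_j^2$,
\[
m_n-1\le\theta^2\sum_{i\le n}\Big(e_i^2+2\sum_{j<i}\varrho^{i-j}e_ie_j\Big)\le\theta^2\,\frac{1+\varrho}{1-\varrho}\sum_{j=1}^Pe_j^2.
\]
The right hand side tends to zero. For large $P$ we thus have $m_n\le\theta$, and by induction the bound holds up to $n=P$.

The estimator is unbiased for each choice of the times, so $m_P-1$ is the average of $\cV$ over these choices. Some deterministic choice does at least as well. Since $\cC=P+1$, for these choices
\[
\limsup_{P\to\infty}\cC\cV\le\theta^2\,\frac{1+\varrho}{1-\varrho}\,\Lambda H.
\]
Let $\theta\downarrow1$ and note that $\Lambda H=H^2/(\alpha d)$.
\end{proof}

\section{Proofs for Section~\ref{sec:any}}\label{app:any}

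\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Step 1: a conserved energy.} For $f\ge0$ on $\X$ define
\[
\bar f_b:=\sum_{k=0}^T(fe^{\zeta_b})\circ\sigma_b^k,\qquad\mathcal Lf(x):=\frac1{J(T+1)}\sum_{b=1}^J\varpi_b\big(x,e^{-\zeta_b}\bar f_b\big).
\]
The function $\bar f_b$ is $\sigma_b$-invariant. Invariance of $\lambda_b$ gives $\upsilon(\mathcal Lf)=\upsilon(f)$. Hence $\Phi:=\sum_{j\ge0}2^{-j}\mathcal L^j\pi$ satisfies
\[
\Phi\ge\pi,\qquad\upsilon(\Phi)=2,\qquad\mathcal L\Phi\le2\Phi.
\]
Suppose $0<\Phi(x)<\infty$. The ratio $\bar\Phi_b/(\Phi e^{\zeta_b})$ is at least $1$, and its mean under $\varpi_b(x,\cdot)$ is at most $2J(T+1)$. By \eqref{eq:tail},
\begin{equation}\label{eq:energy}
\|\log\bar\Phi_b-\log\Phi(x)\|_{L^2(\varpi_b(x,\cdot))}\le\kappa.
\end{equation}
Similarly $\log\Phi+S(\pi_0)=\log(\Phi/\pi_0)+\zeta_0$ and $\pi_0(\Phi/\pi_0)=2$. The positive part of this function therefore has norm at most $\kappa$ in $L^2(\pi_0)$.

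\emph{Step 2: the tilt.} Put $\epsilon=\kappa/h\le1/20$ and $\phi(y)=1\wedge\big((y+S(\pi_0))_+/h\big)$. Let $g=\phi(\log\Phi)$ and $G_b=\phi(\log\bar\Phi_b)$. Then
\[
\pi(g)\ge1/2,\qquad\|g\|_{L^2(\pi_0)}\le\epsilon,\qquad\|G_b-g(x)\|_{L^2(\varpi_b(x,\cdot))}\le\epsilon.
\]
The last bound follows from \eqref{eq:energy} when $0<\Phi(x)<\infty$. If $\Phi(x)\in\{0,\infty\}$ then $\bar\Phi_b=\Phi(x)$ almost surely under $\varpi_b(x,\cdot)$, so the bound holds for every $x$.

If $J=1$, set $\tilde g(x)=\varpi_1(x,G_1)$, which is within $\epsilon$ of $g(x)$. Otherwise set $\tilde g=g$, and add $\{g(x)-\varpi_b(x,G_b)\}/\varpi_b(x,\{*\})$ to $G_b(x,*)$. This correction preserves $\sigma_b$-invariance. It is at most $2\epsilon$ in absolute value and at most $\sqrt2\epsilon$ in $L^2(\varpi_b(x,\cdot))$. In both cases, for all $b$ and $x$,
\begin{gather*}
\varpi_b(x,G_b)=\tilde g(x)\in[0,1],\qquad-0.1\le G_b\le1.1,\qquad\pi(\tilde g)\ge0.45,\qquad\pi_0(\tilde g)\le0.1,\\
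\sd_{\varpi_b(x,\cdot)}(G_b)\le2.5\epsilon,\qquad\sd_{\pi_0}(\tilde g)\le2.5\epsilon.
\end{gather*}

\emph{Step 3: two close models.} Let $t=8\delta\le0.4$ and define
\[
\pi_0'=\frac{1+t\tilde g}{1+t\pi_0(\tilde g)}\,\pi_0,\qquad\varpi_b'(x,\dd v)=\frac{1+tG_b(x,v)}{1+t\tilde g(x)}\,\varpi_b(x,\dd v).
\]
This model is compatible, and
\[
\frac{Z'}Z=\frac{1+t\pi(\tilde g)}{1+t\pi_0(\tilde g)}\ge1+2.6\delta>\frac{1+\delta}{1-\delta}.
\]
The two success intervals are disjoint. The laws of $\hat Z$ in the two models are therefore at total variation distance at least $1/2$. By Pinsker's inequality their relative entropy is at least $1/2$.

For a random variable $Y\ge0.96$, Taylor's formula gives $\log\E Y-\E\log Y\le\var(Y)/(2\cdot0.96^2)$. Apply this with $Y=1+tG_b$ and with $Y=1+t\tilde g$. Any single draw in the original model then has relative entropy at most $250\delta^2\epsilon^2$ with respect to the same draw in the perturbed model. By the chain rule, the expected number of draws in the original model is at least $1/(500\delta^2\epsilon^2)$.
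\end{proof}

\end{document}
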